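\documentclass[12pt,a4paper]{article}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\usepackage{amssymb,amsmath,cite}

\newcommand\sgn{\mathop{\rm sgn}\nolimits}
\newcommand\sat{\mathop{\rm sat}\nolimits}
\newcommand\K{\mathcal K}

\begin{document}
\begin{center}\bfseries\Large
Phases versus Switching Frequency in Global Stability of
Latched PWM DC-DC Buck Converters
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\begin{abstract}

{\em We study a buck converter in continuous conduction with a
Hurwitz linear part and $N$ identical, uniformly interleaved phases,
each with a latched trailing-edge modulator of period $T$. We ask
whether $N$ phases can replace an $N$ times higher switching
frequency as far as global stability is concerned. The latches are
shown to act exactly as a one-sided rate limiter, which does not
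depend on $N$. If the loop satisfies the circle criterion, the answer
is nevertheless positive: for all $T$, $N$ with $T/N$ small enough,
and for every constant reference, there is a globally stable periodic
mode. An explicit LMI test is given. The phase bound $\pi/2$ of the
criterion cannot be increased. For the standard second-order
converter with proportional control, the resulting gain bound is also
necessary, up to an absolute factor. If this converter has a high
gain and resonates below half the switching frequency, then its
start-up ends in a permanent oscillation for every large $N$,
although the usual averaged model is globally stable.}

\end{abstract}

\section{Introduction}

A buck converter with pulse width modulation (PWM) is usually
designed with the help of an averaged model, in which the modulator
is replaced by a saturation. Averaging theory justifies this step
when the switching period $T$ is small \cite{LB96,IJJV08}. Since
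switching losses limit the frequency, high-current converters are
built of $N$ parallel phases with clocks shifted by $T/N$. A common
design rule treats such a converter as one that switches $N$ times
faster.

Global stability of the exact model has mostly been studied for one
phase. Gelig's averaging method \cite{GC98} gives non-asymptotic
frequency criteria. Churilov \cite{Chu06}, whose work is our starting
point, used it to obtain linear matrix inequalities (LMI) for a buck
converter with natural modulation and a latch. These inequalities
approach the circle criterion as $T\to0$ and, as noted there, lose
accuracy at low switching frequencies. Existence of the periodic mode
and a bound for its slope have to be supplied separately. Other
large-signal criteria, based on sampled-data models, are given in
\cite{AJKM07,CA22}. For multiphase converters there are averaged
models \cite{ZEBC22} and small-signal models that describe the
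cancellation of sidebands by interleaving \cite{QXYSL06}. Coexisting
attractors of parallel converters were observed in simulations
\cite{HT06}. We know of no earlier result that decides whether the
above design rule is valid for large signals.

The purpose of this paper is to settle this question for identical
latched phases and a Hurwitz linear part, up to the gaps listed in
the Conclusion. We prove the following.
\begin{enumerate}
\item For any $N$ and $T$, the latched modulator is exactly a
one-sided rate limiter followed by plain comparators
(Proposition~\ref{P1}). Interleaving suppresses the ripple of the
comparators and leaves the limiter unchanged. If the averaged
equilibrium is unsaturated and linearly stable, then global
stability, uniform in large $N$, is equivalent to convergence of the
\emph{rate-limited} averaged model (Theorem~\ref{T1}).
\item Under the circle criterion the design rule is true globally:
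it is enough that $T/N$ be small, however large $T$ is
(Theorem~\ref{T3}). This follows from an LMI test that contains $T$
and $N$ only through $T/N$. It gives existence and global stability
for all constant references at once (Theorem~\ref{T2}). For $N=1$ it
already certifies a smaller ramp than the one found in the example
of \cite{Chu06}.
\item Without the circle criterion the rule may be false, even if the
Popov criterion holds. The admissible phase angle cannot be enlarged,
and for the standard converter with proportional control the
admissible gain can be enlarged at most by an absolute factor
(Theorem~\ref{T4}). At a fixed switching frequency above twice the
resonance frequency, adding phases makes any gain of this converter
locally stabilizing, but high gains never become globally
stabilizing. They do if the latches are removed (Theorem~\ref{T5}).
\end{enumerate}

Several tools are borrowed. Absorbing the integrated modulation error
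into the state is Gelig's idea \cite{GC98}, and an invariant
ellipsoid is used to bound a slope in \cite{GC98,Chu06}. Quadratic
constraints on derivatives are known for hysteresis \cite{BY79}, and
absolute stability of continuous rate-limited loops is studied in
\cite{Meg01,KTP}. Rate limits are also a known source of hidden
oscillations in flight control \cite{LK13}. Our contraction lemma
combines a finite-difference form of the saltation matrix
\cite{GBZP08} with Edelstein's chain argument \cite{Ede61}.

\section{Preliminaries}

\subsection{Power Stage}

Let $N$ identical legs, each with a switch and an inductance $NL$,
connect a source $V_s$ to a capacitor $C_0$ loaded by a resistance
$R$. In continuous conduction the output voltage $U$ and the total
current $i_L$ obey
\begin{equation}\label{stage}
C_0\frac{dU}{dt}=i_L-\frac UR,\qquad L\frac{di_L}{dt}=-U+V_sf,
\end{equation}
where $f(t)$ is the fraction of closed switches. Thus the equivalent
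inductance $L$ is kept fixed when $N$ varies. The differences between
the leg currents do not affect the loop and are not included in the
state.

\subsection{Pulse-Width Modulation}

All phases receive the same control signal $\sigma(t)$. We scale it
so that each ramp rises from $0$ to $1$ in time $T$, and put
$$
h=T/N,\qquad p(t)=\sat\sigma(t)=\min\{1,\max\{0,\sigma(t)\}\}.
$$
The pulse with number $j\ge0$ belongs to phase $j \bmod N$. It starts
at the clock instant $jh$ and ends at the first $t\ge jh$ for which
\begin{equation}\label{law}
p(t)\le (t-jh)/T.
\end{equation}
The latch then keeps the switch open until the time $jh+T$. A pulse
is regarded as off at its final instant, and $Nf(t)$ is the number of
pulses that are on. For $N=1$ this is the modulation law of
\cite{Chu06}.

The initial data include the states of the latches. Each pulse with
$-N<j<0$ is either declared finished in advance, or lasts until the
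first $t\ge0$ satisfying (\ref{law}). We call a solution
\emph{regular} if no pulse is declared finished in advance, so that
at $t=0$ the switches agree with their comparators. For $N=1$ all
solutions are regular.

\subsection{Control Loop}

The power stage and a linear controller are described by
\begin{equation}\label{sys}
\dot x=Ax+Bf,\qquad \sigma=Cx+\psi .
\end{equation}
Throughout, $A$ is a Hurwitz matrix of any order, $B$ is a column,
$C$ is a row, and the constant $\psi$ is determined by the reference.
There are finitely many switchings per period, so solutions exist for
$t\ge0$ and are unique. The loop gain is
$$
G(s)=C(A-sI)^{-1}B .
$$

By the \emph{standard converter} we mean (\ref{stage}) with the
signal $a(V_{ref}-U)$, $a>0$, compared with ramps from $\sigma_1$ to
$\sigma_1+\sigma_*$. Take $\sqrt{LC_0}$ as the unit of time and put
$$
c=\frac1R\sqrt{\frac L{C_0}},\qquad k=\frac{aV_s}{\sigma_*},\qquad
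D=\frac{aV_{ref}-\sigma_1}{\sigma_*+aV_s},\qquad y=\frac U{V_s}-D .
$$
Then
\begin{equation}\label{std}
\ddot y+c\dot y+y=f-D,\qquad \sigma=D-ky,\qquad
G(s)=\frac k{s^2+cs+1}.
\end{equation}

The usual averaged model of (\ref{sys}) is
\begin{equation}\label{avg}
\dot x=Ax+B\sat(Cx+\psi).
\end{equation}
For the standard converter with $0<D<1$ it is globally stable at
every $k>0$. This follows from the invariance principle, since
$\dot y^2+y^2+2\int_0^y[D-\sat(D-k\xi)]\,d\xi$ has the derivative
$-2c\dot y^2$.

\section{Operating Modes}

An \emph{operating mode} is an $h$-periodic regular solution $x^0(t)$.
We call it \emph{locally stable} if, for some $M_0,\eta>0$,
$$
|x(t)-x^0(t)|\le M_0e^{-\eta t}|x(0)-x^0(0)|
$$
for all regular solutions that start close enough to $x^0(0)$. It is
\emph{globally stable} if, in addition, $x(t)-x^0(t)\to0$ for every
solution, whatever the initial state and the initial latches are.

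For any solution define
\begin{equation}\label{rho}
\rho(t)=\min_{0\le s\le t}\left[p(s)+\frac{t-s}T\right].
\end{equation}
This is the largest function below $p$ that rises no faster than
$1/T$; it may fall at any rate. Up to a change of variables,
(\ref{rho}) is the Skorokhod reflection map.

\begin{proposition}\label{P1}
For $t\ge T$, and for all $t\ge0$ if the solution is regular, pulse
$j$ is on if and only if $0\le t-jh<T\rho(t)$. Consequently,
\begin{equation}\label{fac}
f(t)=\frac1N\left(\left\lfloor\frac th\right\rfloor-
\left\lfloor\frac th-N\rho(t)\right\rfloor\right),
\qquad |f(t)-\rho(t)|<\frac1N .
\end{equation}
\end{proposition}

Formula (\ref{fac}) with $p$ in place of $\rho$ is the familiar output
of comparators without latches. So the whole effect of the latches is
the limiter (\ref{rho}). This suggests replacing (\ref{avg}) by the
\emph{rate-limited averaged model}
\begin{equation}\label{lim}
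\dot x=Ax+B\min\{\rho_0+t/T,\ \rho(t)\},\qquad \sigma=Cx+\psi,
\end{equation}
where $\rho$ is given by (\ref{rho}) and $\rho_0\in[0,1]$ is a part
of the initial data. No smallness of $T$ is assumed in the next
statement.

\begin{theorem}\label{T1}
Fix $T>0$ and $\psi$. Let (\ref{avg}) have an equilibrium $x_*$ with
$D=Cx_*+\psi\in(0,1)$, and let $A+BC$ be Hurwitz.

{\rm(a)} For all large $N$ there is a locally stable operating mode
$x^0_N(t)$, and $x^0_N(t)\to x_*$ uniformly as $N\to\infty$.

{\rm(b)} All solutions of (\ref{lim}) tend to $x_*$ if and only if
the modes $x_N^0$ are globally stable for all large $N$ and attract
uniformly in the following sense. For any $R_0,\varepsilon>0$ there
are $N_0,t_0$ such that $|x(t)-x^0_N(t)|<\varepsilon$ whenever
$N\ge N_0$, $|x(0)|\le R_0$ and $t\ge t_0$.

{\rm(c)} Let all solutions of (\ref{avg}) tend to $x_*$. Then, for all
large $N$, every Filippov solution of the converter without latches
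tends to $x_N^0(t)$.
\end{theorem}

\section{Stability Conditions}

For numbers $\alpha>0$ and $0<\lambda<1$ put
$$
h_-=\frac h{1+\lambda},\qquad h_+=\frac h{1-\lambda},\qquad
\lambda_0=\lambda-h|CB|-\frac{h^2}8|CAB|,
$$
$$
M=e^{Ah_-}(I+h_+BC).
$$
Introduce a quadratic form in a vector $z$ and scalars $v,w,u,r$:
\begin{align*}
Q={}&2z^\top H\Bigl[(A+\alpha I)z+Bv+\frac h2ABw+\frac{h^2}8A^2Bu\Bigr]\\
&+v\Bigl[Cz+\frac{h^2}8CABu+hCBr-v\Bigr]\\
&+\nu_1(v^2-w^2)+\nu_2(v^2-u^2)+\nu_3(v^2-r^2).
\end{align*}

\begin{theorem}\label{T2}
Let $h>0$. Suppose that, for some $\alpha$, $\lambda$ as above with
$\lambda_0>0$, there are symmetric matrices $H\succ0$, $P\succ0$ and
positive numbers $\nu_1,\nu_2,\nu_3$ such that
\begin{gather}
Q\prec0,\qquad (\nu_2+\nu_3)\,C^\top C\preceq2\alpha\lambda_0^2H,
\label{lmi1}\\
A^\top P+PA\prec0,\qquad M^\top PM\prec P .\label{lmi2}
\end{gather}
Then for every $N\ge1$, for $T=Nh$ and for every $\psi$, system
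(\ref{sys}) has a globally stable operating mode.
\end{theorem}

For fixed $\alpha$ and $\lambda$, conditions (\ref{lmi1}),
(\ref{lmi2}) are LMIs, and their size does not depend on $N$. Suppose
they are feasible for a single-phase converter with loop gain $G(s)$.
A change of the time scale then shows that $N$ phases, at the same
switching frequency, globally stabilize the $N$ times faster loop
$G(s/N)$.

We say that a linear part $(A,B,C)$ \emph{obeys the interleaving rule}
if there is $h_*>0$ such that (\ref{sys}) has a globally stable
operating mode for all $\psi$ and all $T>0$, $N\ge1$ with $T/N<h_*$.
The next two theorems are our main result.

\begin{theorem}\label{T3}
Let
\begin{equation}\label{circle}
1+\mathrm{Re}\,G(i\omega)>0\qquad\mbox{for all real }\omega .
\end{equation}
Then the hypotheses of Theorem~\ref{T2} hold for all sufficiently
small $h$. Hence the linear part obeys the interleaving rule.
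\end{theorem}

Inequality (\ref{circle}) is the circle criterion for the sector
$[0,1]$. It can be written as $|\arg(1+G(i\omega))|<\pi/2$.

\begin{theorem}\label{T4}
{\rm(a)} For every $\varphi\in(\pi/2,\pi)$ there is a second-order
linear part, with $A$ and $A+BC$ Hurwitz and with
$|\arg(1+G(i\omega))|<\varphi$ for all $\omega$, that does not obey
the interleaving rule.

{\rm(b)} There is an absolute constant $K_0$ such that, for all $c>0$,
the standard converter obeys the interleaving rule if $k<c(2+c)$ and
does not obey it if $k\ge K_0\,c(2+c)$.
\end{theorem}

For the standard converter
$\mathrm{Re}\,[(1+i\omega/c)G(i\omega)]>0$ at every gain. So the Popov
criterion cannot replace (\ref{circle}) in Theorem~\ref{T3}.

The counterexamples behind Theorem~\ref{T4} use a specially chosen
period. The last theorem deals with a prescribed period and with the
ordinary start-up of the converter.

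\begin{theorem}\label{T5}
Consider the standard converter with fixed $c>0$, $D\in(0,1)$ and
$T>0$, where $DT\le\pi$. There are $k_0$, $N_0$ and $\varepsilon>0$
such that, for all $k\ge k_0$ and all $N\ge N_0$, the regular solution
with $U(0)=0$, $i_L(0)=0$ satisfies
$$
\liminf_{t\to\infty}U(t)\le(D-\varepsilon)V_s,\qquad
\limsup_{t\to\infty}U(t)\ge DV_s ,
$$
and no operating mode is globally stable.
\end{theorem}

The condition $DT\le\pi$ holds if the $LC$ resonance frequency does
not exceed half the switching frequency. The reference is adjusted
with $k$ so that $D$ stays fixed. The bound $k_0$ does not depend on
$N$. In contrast, by Theorem~\ref{T1}, for any given $k$ and all large
$N$ there is a locally stable mode, which attracts all solutions once
the latches are removed.

\section{Numerical Example}

Take the data of \cite{Chu06}: $R=22\,\Omega$, $C_0=47\,\mu F$,
$L=20\,mH$, $V_s=20\,V$, $a=1$ and a switching period of $400\,\mu s$.
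In the units of (\ref{std}), $c=0.93766$, $T=0.41257$ and
$k=20\,V/\sigma_*$. With $x=(y+D,\ \dot y)^\top$,
$$
A=\begin{bmatrix}0&1\\-1&-c\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[-k\ \ 0].
$$
The criterion of \cite{Chu06}, which applies to $N=1$, requires
$\sigma_*\ge17.78\,V$.

The table gives two solutions of (\ref{lmi1}), (\ref{lmi2}). A
symmetric matrix $X$ is written as $(X_{11},X_{12},X_{22})$. In both
cases $Q$ is negative definite in $(v,w,u,r)$ at $z=0$, and its
maximum over these variables is denoted by $-z^\top Wz$. The last four
rows are rounded.
\begin{center}\small
\begin{tabular}{|c|c|c|}
\hline
 & $N=1$, $\sigma_*=15\,V$ & $N=4$, $\sigma_*=10\,V$\\ \hline
$\alpha,\ \lambda$ & $0.05,\ 0.3$ & $0.02,\ 0.1$\\
$\nu_1,\ \nu_2,\ \nu_3$ & $0.14,\ 0.0027,\ 0.0001$
 & $0.05,\ 0.00009,\ 0.00001$\\
$H$ & $(0.82,\ 0.23,\ 0.43)$ & $(1.5,\ 0.35,\ 0.7)$\\
$P$ & $(2,\ 0.27,\ 1)$ & $(2.2,\ 0.4,\ 1)$\\ \hline
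$W$ & $(0.0062,\ 0.0030,\ 0.0120)$ & $(0.110,\ -0.005,\ 0.037)$\\
$P-M^\top PM$ & $(0.5521,\ 0.3645,\ 0.2598)$
 & $(0.2516,\ 0.1350,\ 0.0858)$\\
$(\nu_2+\nu_3)CH^{-1}C^\top$ & $0.00714$ & $0.000302$\\
$2\alpha\lambda_0^2$ & $0.00738$ & $0.000379$\\ \hline
\end{tabular}
\end{center}
Thus both converters have a globally stable mode for every reference.
The second column serves equally for $4n$ phases with a period of
$400n\,\mu s$. By Theorem~\ref{T3}, any $\sigma_*\ge7.27\,V$ is
admissible at any switching frequency if $N$ is large enough. By
Theorem~\ref{T5}, for each $D\in(0,1)$ sufficiently small ramps are
inadmissible for all large $N$.

\section{Proofs of the Theorems}

\textbf{Proof of Proposition~\ref{P1}:}
A pulse $j$ that was not declared finished is on at time $t$ exactly
when $jh\le t$ and $p(s)>(s-jh)/T$ for $\max\{0,jh\}\le s\le t$. For
$0\le s<jh$ this inequality holds anyway, since its right side is
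negative. Adding $(t-s)/T$ and minimizing over $s\in[0,t]$, we obtain
the condition $0\le t-jh<T\rho(t)$. If $j<0$ and $t\ge T$, or if
$j\le-N$, the pulse is off and the condition fails as well. Counting
the integers $j$ with $t/h-N\rho<j\le t/h$ gives (\ref{fac}).
\medskip

\textbf{Two Lemmas.}
Call $t$ a \emph{contact time} if $\rho(t)=p(t)$. Relations between
derivatives are understood almost everywhere.

\begin{lemma}\label{L1}
Along any solution the following statements hold.

{\rm(i)} The function $\rho$ is locally Lipschitz, $0\le\rho\le p$ and
$T\dot\rho\le1$. For $t\ge T$ the minimum in (\ref{rho}) may be taken
over $[t-T,t]$.

{\rm(ii)} The non-contact times form disjoint open intervals
$(t',t'')$ of length at most $T$. On each of them $T\dot\rho=1$ and
$\sigma\ge p>\rho$. Moreover, $\sigma(t')=\rho(t')$.

{\rm(iii)} At almost every contact time either $\dot\rho=0$, or
$\rho=\sigma$ and $\dot\rho=\dot\sigma$.

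{\rm(iv)} If $t_0$ is a contact time and $T\dot\sigma\le1$ on
$[t_0,t_1]$, then $\rho=p$ on $[t_0,t_1]$.

{\rm(v)} Let $nh$ be a contact time, and let $nh\ge T$ or the solution
be regular. Then $x(nh+t)$ is a regular solution.
\end{lemma}

\textbf{Proof of Lemma~\ref{L1}:}
The function $\rho(t)-t/T$ is the running minimum of $p(t)-t/T$, and
$0\le p\le1$. This gives (i), (iv), the equality $T\dot\rho=1$ in (ii)
and the bound for the length. On $(t',t'')$ we have $p>0$, so
$\sigma\ge p$, and $\sigma(t')\ge0$ by continuity. Also
$p(t')=\rho(t')<1$, because $\rho$ increases after $t'$. Hence
$\sigma(t')=\rho(t')$. Two Lipschitz functions have equal derivatives
almost everywhere on the set where they coincide. Applying this to
$\rho$ and each of $0$, $1$, $\sigma$, we get (iii). Finally, by
Proposition~\ref{P1}, the earlier pulses that are off at a contact time
$nh$ are exactly those that satisfy (\ref{law}) at that time. This
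proves (v).
\medskip

Let $\Pi$ be the map $x(0)\mapsto x(h)$ along regular solutions.

\begin{lemma}\label{L2}
Let $\K$ be a nonempty compact connected set with $\Pi\K\subset\K$.
Suppose that $T|\dot\sigma|\le\lambda<1$ along all regular solutions
starting in $\K$, and that in some operator norm
\begin{equation}\label{contr}
\|e^{A\tau}(I+\kappa BC)\|\le q<1\qquad
\mbox{for}\quad h_-\le\tau\le h_+,\quad 0\le\kappa\le h_+ .
\end{equation}
If $0<\sigma<1$ along these solutions, it suffices to assume
(\ref{contr}) for $h_-\le\kappa\le h_+$. Then exactly one operating
mode starts in $\K$, and it attracts all regular solutions starting in
$\K$. It is locally stable if $x^0(0)$ is an interior point of $\K$.
\end{lemma}

\textbf{Proof of Lemma~\ref{L2}:}
By Lemma~\ref{L1}, $\rho=p$ along these solutions and
$x(nh)=\Pi^nx(0)$. Extend $x$ and $p$ to $t<0$ by their initial values.
The slope of $t-Tp(t)$ lies in $[1-\lambda,1+\lambda]$. Hence the
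equation $t-Tp(t)=jh$ has a single root $t_j\in[jh,jh+T]$, and
$h_-\le t_{j+1}-t_j\le h_+$. For $t\ge0$, pulse $j$ is on exactly when
$jh\le t<t_j$.

Take a second such solution $\tilde x$ and put
$$
x_d=x-\tilde x,\qquad t_j^-=\min\{t_j,\tilde t_j\},\qquad
t_j^+=\max\{t_j,\tilde t_j\}.
$$
The gaps $\tau_j=t_{j+1}^--t_j^-$ also lie in $[h_-,h_+]$. In the
identity $t_j-\tilde t_j=T[p(t_j)-\tilde p(\tilde t_j)]$ replace the
later of the two arguments by $t_j^-$. This changes the right side by
at most $\lambda|t_j-\tilde t_j|$, so
$$
(1-\lambda_j)(t_j-\tilde t_j)=T[p(t_j^-)-\tilde p(t_j^-)],
\qquad|\lambda_j|\le\lambda .
$$
The difference quotients of $\sat$ lie in $[0,1]$. Therefore
\begin{equation}\label{area}
(t_j-\tilde t_j)/N=\kappa_j\,Cx_d(t_j^-),\qquad 0\le\kappa_j\le h_+,
\end{equation}
and $\kappa_j\ge h_-$ in the absence of saturation. For $t\ge0$ the
difference $f-\tilde f$ is a sum of rectangular pulses. The $j$th of
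them is supported on $[t_j^-,t_j^+]$ and has the signed area
(\ref{area}).

Fix $n$ and put $\epsilon=\|x_d(0)\|$. Only pulses with $-N<j\le n$
matter on $[0,nh]$, and $x_d(t_j^-)$ is affected only by pulses with
smaller numbers. By induction on $j$, (\ref{area}) gives
$t_j^+-t_j^-=O(\epsilon)$ for these $j$, and $x_d=O(\epsilon)$ on
$[0,nh]$. The constants may depend on $n$ and $N$, but not on the two
solutions. In particular, $\Pi$ is continuous on $\K$. For small
$\epsilon$ the supports are disjoint, and
$$
x_d(t_{j+1}^-)=e^{A\tau_j}(I+\kappa_jBC)\,x_d(t_j^-)+O(\epsilon^2)
$$
whenever $0\le t_j^-<t_{j+1}^-\le nh$. There are at least
$n(1-\lambda)-2$ such steps. Each of the two remaining end pieces of
$[0,nh]$ has length at most $h_+$ and meets at most one pulse. By
(\ref{area}) they multiply $\|x_d\|$ by a factor bounded independently
of $n$. Thus
$$
\|x_d(nh)\|\le M_1q^{\,n(1-\lambda)-2}\epsilon+O(\epsilon^2),
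$$
where $M_1$ does not depend on $n$. Choose first $n$ and then
$\epsilon_0>0$ so that $\Pi^n$ at least halves all distances in $\K$
that do not exceed $\epsilon_0$.

As $\K$ is compact and connected, any two of its points are joined by
a chain in $\K$ with a uniformly bounded number of links, each of
length at most $\epsilon_0$. So the diameters of the nested compact
sets $\Pi^l\K$ tend to zero. Their common point is the only fixed
point of $\Pi$ in $\K$ and attracts $\K$. The halving property and the
estimate $x_d=O(\epsilon)$ on $[0,nh]$ give the remaining assertions.
\medskip

\textbf{Proof of Theorem~\ref{T1}:}
(a) Take a quadratic Lyapunov function of $A+BC$ as the square of a
norm. For $\tau,\kappa\in[h_-,h_+]$,
$$
e^{A\tau}(I+\kappa BC)=I+h(A+BC)+O(h\lambda+h^2).
$$
Hence we can fix $\lambda>0$ such that (\ref{contr}) holds for these
$\tau,\kappa$ and all large $N$. Let $\K_d$ be the closed ball of
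radius $d$ centred at $x_*$. Take $d$ small, and then $N$ large.

Consider a regular solution starting in $\K_d$. As long as it stays in
$\K_{2d}$, we have $0<\sigma<1$ and $\rho=D+O(d)$. By (\ref{fac}),
$\dot\sigma=O(d+1/N)$, so $T|\dot\sigma|\le\lambda$. Then $\rho=\sigma$
by Lemma~\ref{L1}(iv), and
$$
\dot x=(A+BC)(x-x_*)+O(1/N).
$$
So $\|x-x_*\|$ decreases whenever it lies in $[d,2d]$, and the solution
never leaves $\K_d$. Lemma~\ref{L2} gives a unique mode $x_N^0$ in
$\K_d$. The same argument works for every smaller radius if $N$ is
larger. Hence $x_N^0\to x_*$, and for large $N$ the mode starts in the
interior of $\K_d$.

(b) Suppose that a solution, regular or not, stays in $\K_d$ on an
interval $[t_1,t_1+3T]$. By Lemma~\ref{L1}(i), the above estimate
$T|\dot\sigma|\le\lambda$ holds on $[t_1+T,t_1+3T]$. By (ii) and (iv),
$[t_1+2T,t_1+3T]$ consists of contact times, and one of them is a
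clock instant. By (v), the solution stays in $\K_d$ forever and tends
to $x_N^0$.

Let all solutions of (\ref{lim}) tend to $x_*$. We claim that for given
$R_0$ and $d$ there are $N_0$, $t_0$ such that every solution with
$N\ge N_0$, $|x(0)|\le R_0$ has such an interval within $[0,t_0]$.
Otherwise there are solutions $x_i$, with $N_i\to\infty$ and
$|x_i(0)|\le R_0$, that have no such interval within $[0,i]$. They are
uniformly bounded and uniformly Lipschitz, so a subsequence converges
locally uniformly to a function $x$. The functions (\ref{rho}) converge
too. By (\ref{fac}), $x(T+t)$ solves (\ref{lim}) with $\rho_0=\rho(T)$.
Hence $x(t)\to x_*$, which contradicts the choice of $x_i$. The claim
gives uniform attraction. It also gives global stability, because all
solutions eventually stay in a ball that does not depend on $N$.

Conversely, take initial data $x(0)$, $\rho_0$ of (\ref{lim}). Start
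the converter at $x(0)$ and declare finished the pulses $j<0$ with
$-jh\ge T\rho_0$. The proof of Proposition~\ref{P1} now applies with
$\min\{\rho_0+t/T,\rho\}$ in place of $\rho$, except possibly for pulse
$0$. So $f$ differs from this function by at most $2/N$ for all
$t\ge0$. By the Gronwall inequality, these solutions converge locally
uniformly to the given solution of (\ref{lim}) as $N\to\infty$. Uniform
attraction and part (a) show that the latter tends to $x_*$.

(c) Without latches $|f-p|\le1/N$, also for Filippov solutions. As in
(a), the ball $\K_d$ is invariant and $T|\dot\sigma|\le\lambda$ in it.
There $t/h-Np$ is strictly increasing, so no sliding occurs. From any
clock instant spent in $\K_d$, the solution is a regular solution of
the latched system, by Proposition~\ref{P1} and Lemma~\ref{L1}(iv). The
compactness argument of (b), with (\ref{avg}) as the limit equation,
shows that for large $N$ every solution enters $\K_d$.
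\medskip

\textbf{Proof of Theorem~\ref{T2}:}
We show that the limiter eventually becomes inactive, and then apply
Lemma~\ref{L2}. Below $t\ge T$, or $t\ge0$ if the solution is regular.

\emph{Step 1: exact equations.}
Let $S(\theta)=\theta-\lfloor\theta\rfloor-\frac12$ and
$\theta(t)=t/h-N\rho(t)$. Put
$$
v=T\dot\rho,\qquad w=2vS(\theta),\qquad
u=4\left[S(\theta)^2-S(t/h)^2\right],\qquad r=S(\theta)-S(t/h).
$$
Then $|w|\le|v|$, $|u|\le1$, $|r|\le1$, and (\ref{fac}) reads
$T(f-\rho)=hr$. The function $S^2$ is Lipschitz and has the derivative
$2S$ off the integers. Further, $\dot\theta=(1-v)/h$, and
$\dot\theta=0$ at almost every time when $\theta$ is an integer. Hence
$$
\frac{h^2}8\,\dot u=hr-\frac h2\,w .
$$
So the locally Lipschitz function $z=T(Ax+B\rho)-\frac{h^2}8ABu$
satisfies
\begin{align}
\dot z&=Az+Bv+\frac h2ABw+\frac{h^2}8A^2Bu,\label{z}\\
T\dot\sigma&=Cz+\frac{h^2}8CABu+hCBr.\label{slope}
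\end{align}
Put $V=z^\top Hz$, $\delta=\nu_2+\nu_3$ and $\gamma=\delta/(2\alpha)$.
There is $\eta>0$ with $Q\le-\eta(V+v^2)$. Thus (\ref{z}) and
(\ref{slope}) give
\begin{equation}\label{diss}
\dot V+v(T\dot\sigma-v)\le-(2\alpha+\eta)V-\eta v^2+\delta(1-v^2).
\end{equation}

\emph{Step 2: the limiter becomes inactive.}
Take any $\gamma'$ with $\delta/(2\alpha+\eta)<\gamma'\le\gamma$. At
almost every contact time $v(T\dot\sigma-v)=0$, by
Lemma~\ref{L1}(iii). If $V\ge\gamma'$ there, then
$\dot V\le\delta-(2\alpha+\eta)\gamma'<0$.

On a non-contact interval $(t',t'')$ we have $v=1$. The last term of
(\ref{diss}), which accounts for the ripple, vanishes, and we get
$$
\frac d{dt}\left[V+T(\sigma-\rho)\right]\le-\eta .
$$
By Lemma~\ref{L1}(ii), $\sigma-\rho$ is zero at $t'$ and nonnegative on
$[t',t'']$. Hence $V(t)\le V(t')-\eta(t-t')$ on this interval.

Adding the contributions of both kinds, we find $\eta'>0$ with the
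following property. If $t_0$ is a contact time and $V\ge\gamma'$ at all
contact times in $(t_0,t]$, then
\begin{equation}\label{decay}
V(t)\le V(t_0)-\eta'(t-t_0).
\end{equation}
Since $V\ge0$, every solution has a contact time $t_1$ with
$V(t_1)\le\gamma'$. Moreover, $V(t)\le\gamma'$ for all $t$ after any
such time. To see this, apply (\ref{decay}) with $t_0$ equal to the
last contact time in $[t_1,t]$ at which $V\le\gamma'$.

By the second inequality (\ref{lmi1}), $V\le\gamma$ implies
$|Cz|\le\lambda_0$, and then $T|\dot\sigma|\le\lambda$ by
(\ref{slope}). By Lemma~\ref{L1}(iv), all $t\ge t_1$ are contact times.

\emph{Step 3: a connected absorbing set.}
At a clock instant that is a contact time we have $z=Z(x)$, where
$$
Z(x)=T(Ax+Bp)-\frac{h^2}8AB\,u_0(p),\qquad p=\sat(Cx+\psi),
$$
and $u_0(p)=4S(-Np)^2-1$. Let $\K=\{x: Z(x)^\top HZ(x)\le\gamma\}$. By
Step~2, $\Pi\K\subset\K$, and $T|\dot\sigma|\le\lambda$ along regular
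solutions starting in $\K$. By Step~2 and Lemma~\ref{L1}(v), every
solution is of this kind from some clock instant on.

The equation $Z(x)=z$ is equivalent to the pair
\begin{gather*}
x=\frac1TA^{-1}z-A^{-1}Bp+\frac{h^2}{8T}Bu_0(p),\\
p=\sat\Bigl(\psi+\frac1TCA^{-1}z-\Phi(p)\Bigr),
\qquad\mbox{where}\quad \Phi(p)=G(0)p-\frac{h^2}{8T}CBu_0(p).
\end{gather*}
Since $|u_0'|\le4N$, we have $1+\Phi'\ge1+G(0)-h|CB|/2$. This number is
positive. Indeed, $Q<0$ at $z=-A^{-1}B$, $v=1$, $w=u=0$, $r=\sgn CB$
gives $1+G(0)>h|CB|$. So $p+\Phi(p)$ is continuous and strictly
increasing on $[0,1]$, and the equation for $p$ has a unique solution,
continuous in $z$. Thus $Z$ is a homeomorphism, and $\K$ is nonempty,
compact and connected.

\emph{Step 4: contraction.}
Use the norm $(x^\top Px)^{1/2}$. By (\ref{lmi2}), $\|e^{At}\|<1$ for
$t>0$ and $\|M\|<1$. The function $\|e^{Ah_-}(I+\kappa BC)\|$ is convex
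in $\kappa$ and is less than $1$ at $\kappa=0$ and $\kappa=h_+$.
Multiplication by $e^{A(\tau-h_-)}$ does not increase the norm, so
(\ref{contr}) holds. Lemma~\ref{L2} gives a mode that attracts all
solutions. Step~2 with $\gamma'<\gamma$, applied to this mode, shows
that it starts in the interior of $\K$. Hence it is locally stable.
\medskip

\textbf{Proof of Theorem~\ref{T3}:}
We use the strict Kalman--Yakubovich--Popov lemma \cite{Ran96} in the
following form. If $A$ is Hurwitz, then (\ref{circle}) is equivalent to
the existence of a symmetric $H$ for which the form
$$
2z^\top H(Az+Bv)+v(Cz-v)
$$
is negative definite. Setting $v=0$ and $v=Cz$, we get
\begin{equation}\label{common}
A^\top H+HA\prec0,\qquad (A+BC)^\top H+H(A+BC)\prec0 .
\end{equation}
In particular, $H\succ0$. Fix $\alpha>0$ such that the form remains
negative definite with $A+\alpha I$ in place of $A$, and denote the
new form by $Q_0$. Take $\nu_1=\nu_2=\nu_3=h$, $\lambda=h^{1/4}$ and
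$P=H$. As $h\to0$,
$$
Q\le Q_0(z,v)+O(h)\,(|z|^2+v^2)-\frac h2\,(w^2+u^2+r^2)
$$
and $(\nu_2+\nu_3)/\lambda_0^2\to0$. This gives (\ref{lmi1}). Since
$M=I+h(A+BC)+o(h)$, conditions (\ref{lmi2}) follow from (\ref{common}).
\medskip

\textbf{Proof of Theorem~\ref{T4}:}
For each negative assertion we fix $T$ and $\psi$ satisfying the
hypotheses of Theorem~\ref{T1}. For all large $N$ we find a solution
that is outside a fixed neighbourhood of $x_*$ at arbitrarily large
times. It does not tend to the mode $x_N^0$ of Theorem~\ref{T1}(a), and
no other mode attracts $x_N^0$. So the interleaving rule fails.

(a) For $0<\varepsilon<1$ consider the Hurwitz polynomials
$$
\Delta_1(s)=s^2+\varepsilon^2s+1,\qquad
\Delta_0(s)=\Delta_1(s)+\varepsilon(s\sin\varphi+\cos\varphi)
$$
and the system
$$
\Delta_0(d/dt)\,\xi=\varepsilon\left(f-\tfrac12\right),\qquad
\sigma=\tfrac12+\xi\cos\varphi+\dot\xi\sin\varphi,\qquad T=4 .
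$$
After a shift of the state it has the form (\ref{sys}), with
$1+G=\Delta_1/\Delta_0$. The arguments of $\Delta_0(i\omega)$ and
$\Delta_1(i\omega)$ increase from $0$ to $\pi$ for $\omega\ge0$. At
$\omega=1$ they equal
$\varphi_1=\arg(e^{i\varphi}+i\varepsilon)\in(\pi/2,\varphi)$ and
$\pi/2$. Considering $\omega\le1$ and $\omega\ge1$ separately, we get
$|\arg(1+G)|\le\varphi_1<\varphi$.

The system can be written as
\begin{equation}\label{osc}
\ddot\xi+\xi=\varepsilon(f-\sigma-\varepsilon\dot\xi).
\end{equation}
For $\varepsilon=0$ its solutions are, up to a time shift,
$\xi=\beta\sin(t-\varphi)$, $\sigma=\frac12+\beta\sin t$. Let
$\frac14<\beta<\frac12$. Once a period $T$ has elapsed, $\sigma-\rho$
equals
$$
e_\beta(t)=\max_{0\le\tau\le4}
\left[\beta\sin t-\beta\sin(t-\tau)-\tau/4\right]\ge0 .
$$
This function is positive at $t=0$. It is positive at $t$ only if the
mean of the cosine over some interval $[t-\tau,t]$, $\tau\le4$, exceeds
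$1/(4\beta)$. As $\beta\downarrow\frac14$, this confines $t$ to an
arbitrarily small neighbourhood of $2\pi\mathbb Z$, where
$\dot\xi=\beta\cos(t-\varphi)<0$. Hence there are
$\frac14<\beta_1<\beta_2<\frac12$ and $\eta>0$ such that
$$
-\int_0^{2\pi}\dot\xi\,e_\beta\,dt\ge\eta
\qquad\mbox{for}\quad\beta_1\le\beta\le\beta_2 .
$$

Now let $\varepsilon>0$ and $J=\xi^2+\dot\xi^2$. Suppose that $t_0\ge4$
and $\beta_1^2\le J(t_0)\le\beta_2^2$. On $[t_0-4,t_0+2\pi]$ the state
is $O(\varepsilon)$-close to that of one of the above harmonics,
uniformly in $N$. By (\ref{osc}), (\ref{fac}) and Lemma~\ref{L1}(i),
$$
J(t_0+2\pi)-J(t_0)\ge2\varepsilon\,[\eta-O(\varepsilon)-O(1/N)].
$$
Also $|d\sqrt J/dt|\le O(\varepsilon)(1+\sqrt J)$ along all solutions.
So, for small $\varepsilon$, $J(t_0)>\beta_2^2$ implies
$J(t_0+2\pi)\ge\beta_1^2$. Fix a sufficiently small $\varepsilon$. For
all large $N$, the inequality $J(4)\ge\beta_1^2$ then implies
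$J(4+2\pi n)\ge\beta_1^2$ for all $n\ge0$. It remains to take $J(0)$
large.

(b) For the standard converter, (\ref{circle}) means that
$$
\omega^4-(2+k-c^2)\,\omega^2+1+k>0\qquad\mbox{for all }\omega .
$$
This is equivalent to $\sqrt{1+k}-1<c$, that is, to $k<c(2+c)$. So the
first assertion follows from Theorem~\ref{T3}.

For the second one take $D=\frac12$ and $T=(1+k)^{-1/2}$, and use $T$
as the unit of time. Put $\zeta=\sigma-\frac12$, $\mu=1/(1+k)$ and
$\chi=c\sqrt{1+k}/k$. Then
\begin{equation}\label{zeta}
\ddot\zeta+\mu\zeta=-(1-\mu)\left(\chi\dot\zeta+f-\tfrac12\right).
\end{equation}
If $k\ge K_0c(2+c)$, then
$\chi\le c/k+c/\sqrt k\le1/(2K_0)+1/\sqrt{K_0}$. So it suffices to
treat all $\chi$ below an absolute constant. The function
$$
E=\dot\zeta^2+\zeta^2-(1-\mu)(\sigma-\rho)^2
$$
satisfies
\begin{equation}\label{energy}
\dot E=2(1-\mu)\left[\dot\rho\,(\sigma-\rho)-\chi\dot\zeta^2
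-\dot\zeta(f-\rho)\right].
\end{equation}
By Lemma~\ref{L1}(ii),(iii), $\dot\rho\,(\sigma-\rho)\ge p-\rho\ge0$.
Thus the latches can only supply energy. At contact times $E$ equals
$$
E_0(\zeta,\dot\zeta)=\dot\zeta^2+\zeta^2
-(1-\mu)\max\{0,|\zeta|-\tfrac12\}^2 .
$$
This function vanishes at the equilibrium and tends to infinity with
the state, uniformly in $\mu\in[0,1]$.

We claim that there are absolute constants $\chi_0$, $N_0$ such that,
for $\chi\le\chi_0$ and $N\ge N_0$, every contact time $t_0$ of a
regular solution with $E(t_0)\ge4$ is followed by a contact time
$t_1\ge t_0+1$ with $E(t_1)\ge4$. Applied repeatedly to a regular
solution with $E(0)\ge4$, this completes the proof.

Suppose that there are counterexamples $\zeta_i$ with $\chi_i\to0$,
$N_i\to\infty$ and $\mu_i\to\mu$. Count time from $t_0$. The interval
$[1,2]$ contains a contact time, at which $E_0<4$. Hence, by
(\ref{zeta}), the functions $\zeta_i$, $\dot\zeta_i$, $\ddot\zeta_i$
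are uniformly bounded on compact subsets of $[0,\infty)$. A subsequence
converges there in $C^1$ to a solution of
$$
\ddot\zeta+\mu\zeta=-(1-\mu)\left(\rho-\tfrac12\right),
\qquad E_0|_{t=0}\ge4 .
$$
Here $\rho=\lim\rho_i$ is given by (\ref{rho}), because $0$ is a contact
time. If $\rho\equiv p$, then $E_0$ is conserved and the orbit is a
closed curve around the origin. It crosses $\zeta=0$ with
$\dot p=\dot\zeta\ge2$, contrary to $\dot\rho\le1$. Therefore
$\int_0^\ell(p-\rho)\,dt=\eta>0$ for some $\ell\ge1$. Take a contact
time $t_i\in[\ell,\ell+1]$ of the $i$th solution. By (\ref{energy}) and
(\ref{fac}),
$$
E_i(t_i)-E_i(0)\ge2(1-\mu_i)(\eta-o(1))>0
$$
for large $i$. This contradiction proves the claim.
\medskip

\textbf{Proof of Theorem~\ref{T5}:}
Let $g(t)$ be the impulse response of $1/(s^2+cs+1)$. It is positive on
$(0,\pi]$. For the solution in question $y+D$ is the convolution of $g$
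and $f$. Hence $y$, $\dot y$, $\ddot y$ are bounded by a constant that
depends only on $c$.

Call $t_0$ a \emph{release time} if $\sigma(t_0)=0$ and
$\dot y(t_0)\le0$. If $\sigma(t)\le0$, then $\sigma$ becomes positive
later, since otherwise $f=0$ and $y\to-D$, which makes $\sigma$
positive. The infimum of the times after $t$ with $\sigma>0$ is a
release time. It is enough to prove the following for some
$\varepsilon>0$ and all sufficiently large $k$ and $N$:

(A) if $t_0$ is a release time, then $y(t_0+DT)\le-\varepsilon$, and
$\sigma(t)<0$ for some $t>t_0+DT$;

(B) $\sigma(t)<0$ for some $t>0$.

\noindent
Indeed, then $y\le-\varepsilon$ and $y>D/k$ both occur at arbitrarily
large times. A solution that tends to an $h$-periodic one satisfies
$\limsup y-\liminf y\le h\sup|\dot y|$, and this is less than
$\varepsilon$ for large $N$.

Suppose that (A) fails for sequences $k_i\to\infty$, $N_i\to\infty$,
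$\varepsilon_i\to0$. Count time from the offending release times. Along
a subsequence, $y_i\to\bar y$ in $C^1$ on compact intervals and
$f_i\to\bar f$ in the weak* sense. Then
$$
\ddot{\bar y}+c\dot{\bar y}+\bar y=\bar f-D,\qquad
\bar y(0)=0,\qquad\dot{\bar y}(0)\le0 .
$$
Since $p_i(0)=0$, (\ref{rho}) and (\ref{fac}) give
$\bar f(t)\le\min\{1,t/T\}$. As $DT\le\pi$,
\begin{equation}\label{neg}
\bar y(t)=\dot{\bar y}(0)\,g(t)+\int_0^tg(t-s)\,[\bar f(s)-D]\,ds<0,
\qquad 0<t\le DT .
\end{equation}
Let $t_1\in(DT,\infty]$ be the first positive zero of $\bar y$. On any
interval $[t',t'']\subset(0,t_1)$ we have $p_i=1$ for large $i$, and so
$\rho_i(t)\ge\min\{1,(t-t')/T\}$. Hence $\bar f=\min\{1,t/T\}$ on
$(0,t_1)$. The time $t_1$ is finite, since otherwise $\bar y\to1-D>0$.

If $\dot{\bar y}(t_1)=0$, then
$\ddot{\bar y}(t_1-0)=\min\{1,t_1/T\}-D>0$. This would make $\bar y$
positive just before $t_1$, which is impossible. So
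$\dot{\bar y}(t_1)>0$, and $\bar y(t_2)>0$ for some $t_2>t_1$. For large
$i$ we get $y_i(t_2)>D/k_i$, that is, $\sigma_i(t_2)<0$. By (\ref{neg}),
also $y_i(DT)\le-\varepsilon_i$. This contradiction proves (A).

Statement (B) is proved in the same way, with time counted from the
start. Now $\bar y(0)=-D$ and, since the solutions are regular,
$\bar f=1$ up to the first zero of $\bar y$. As above, this zero exists
and $\bar y$ changes sign at it.

\section{Conclusion}

For identical latched trailing-edge phases and a Hurwitz linear part,
interleaving and fast switching lead to different averaged models.
Interleaving leaves a rate limit $1/T$ on the increase of the duty
ratio. Under the circle criterion this limit is harmless at every
switching frequency, and LMIs that depend only on $T/N$ certify global
stability. Outside the circle criterion the limit can sustain an
oscillation that the usual averaged model does not show and that
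additional phases do not remove.

We have not characterized exactly all linear parts that obey the
interleaving rule. The constants in Theorems~\ref{T4} and~\ref{T5} come
from compactness arguments and are not explicit. Controllers with a
pure integrator, mismatched phases and discontinuous conduction are not
covered.

\end{document}
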